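# Scores without Answer Sheets: The Worst-Case Cost of Qualification Tests for Separable Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance constraint of Li, Kawase, Baba and Kashima infers true answers from the accuracies of crowd workers. It needs only the workers' scores on qualification tests, and not their answer sheets. We determine what this economy costs in the worst case, over all aggregation methods. We consider binary questions and $N$ arbitrarily correlated workers for whom some unknown weighted vote is always right. With answer sheets, $\Theta(N)$ qualification questions are needed for a fixed error $\varepsilon<1/2$. With only the scores on tests of $q\ge3$ questions each, and with unlimited unlabeled questions, the number needed for large $N$ is
$$\exp\Theta\big(\ln(Nq)+\min\{q,\ N\ln\ln q\}\big).$$
When $q\to\infty$ and $q\le c_\varepsilon N\ln\ln N$, we obtain the exact exponent: the number is $N(2\varepsilon)^{-(1+o(1))q}$. The proofs rest on bounds, tight up to a constant in the exponent, for the low-order odd moments of a distribution supported on a Boolean halfspace.

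## 1 Introduction

A requester who aggregates crowdsourced answers often knows something about how accurate each worker is. Li et al. (2020) proposed to use this knowledge as a *performance constraint*: one looks for an answer key under which every worker has the prescribed accuracy. They proved that exact accuracies identify the key when sufficiently many workers err independently. In their experiments, exact accuracies gave perfect aggregation even where the majority was often wrong.

In practice, accuracies are estimated from qualification tests or past tasks. Li et al. found that their method is sensitive to the estimation error, and introduced a ranking-based relaxation and a regularizer that performed better. They also noted an advantage over semi-supervised aggregation: the detailed answers given in the tests, which may be private, are not required.

We ask how far any method with this advantage can be improved. We give the method more than one accuracy per worker. It receives the scores on each of many tests of $q$ questions, so it can also exploit correlations between scores. We restrict attention to crowds on which the relaxed performance constraint with exact accuracies never fails.

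| | Worker 1 | Worker 2 | Worker 3 | Worker 4 | Worker 5 |
|---|---|---|---|---|---|
| Crowd I, easy question | + | + | + | − | + |
| Crowd I, hard question | + | − | + | + | − |
| Crowd II, easy question | + | + | + | + | + |
| Crowd II, hard question | + | − | + | − | − |
| Score in either crowd | 2 | 1 | 2 | 1 | 1 |

Figure 1: Two tests of length two with equal scores. A plus marks a correct answer.

Figure 1 illustrates what scores can hide. Workers 1 and 2 are right whenever they agree. When they disagree, one should follow the majority of the other three in Crowd I and oppose it in Crowd II. One answer sheet containing a hard question tells the crowds apart. In the scores, however, the accidental mistakes on an easy question can mask the hard one.

We show that with more workers this masking can be almost perfect. For $q$ up to order $N\ln\ln N$, the requester must essentially wait for a test that consists almost entirely of hard questions, so the cost is exponential in $q$. For longer tests it is cheaper to estimate joint moments of the scores, of order about $N/\ln q$, and impose them as additional constraints. The cost is then $(\ln q)^{\Theta(N)}$ for all $q$ up to $N^N$. For example, tests of length $N^2$ require $(\ln N)^{\Theta(N)}$ questions in total, whereas tests of length one require $\Theta(N)$.

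## 2 Problem Setting

There are $N$ workers. A question has a true answer $g\in\{\pm1\}$ and a *correctness vector* $a\in\{\pm1\}^N$, where $a_i=1$ means that worker $i$ is right. The response vector is $r=ga$. The two options of each question are labeled at random, so $g$ is uniform and independent of $a$. Questions are independent, and $a$ has an unknown distribution $P$, which we call the *crowd*.

A distribution on $\{\pm1\}^N$ is *separable* if some $w\in\mathbb R^N$ satisfies $w\cdot a>0$ throughout its support. This is the natural class for the performance constraint. With exact accuracies on $M$ questions, the relaxed constraint asks for $x\in[-1,1]^M$ with $\sum_jx_jr_j=\sum_jg_jr_j$, that is,
$$\sum_j(1-x_jg_j)\,a_j=0.$$
If $P$ is separable, the inner product with $w$ shows that $x=g$. Otherwise, Gordan's alternative gives a second solution once every vector in the support has occurred.

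A *report* of length $q$ is the sum $s$ of $q$ independent correctness vectors. It is equivalent to the list of the $N$ scores on one test. An *aggregator*, possibly randomized, receives $B\ge1$ independent reports and the responses to $M$ further *main* questions. Its *error* is the expected fraction of main questions that it answers wrongly.

Let $Q_\varepsilon(N,q)$ be the least $Bq$ such that, for some $M$, some aggregator has error at most $\varepsilon$ on every separable crowd. Our lower bounds therefore hold for every $M$ and without limits on computation.

**Theorem 1.** *Fix $0<\varepsilon<1/2$.*

*(a) For all $q\ge3$ and $N\ge N_0(\varepsilon)$, with implied constants depending only on $\varepsilon$,*
$$\ln Q_\varepsilon(N,q)=\Theta\big(\ln(Nq)+\min\{q,\ N\ln\ln q\}\big).$$

*(b) There is $c_\varepsilon>0$ such that, as $q\to\infty$, uniformly over $N$ with $q\le c_\varepsilon N\ln\ln N$,*
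$$Q_\varepsilon(N,q)=N\,(2\varepsilon)^{-(1+o(1))q}.$$

The difficulty does not come from poor workers. When all workers are accurate, it is already hard to improve on copying one of them.

**Theorem 2.** *Fix $1/2<p<1$ and $0<\eta<1-p$. There is $c>0$ such that the following holds for all sufficiently large $N$ and $q$. If an aggregator has error at most $1-p-\eta$ on every separable crowd whose workers all have accuracy at least $p$, then $Bq\ge\exp(c\min\{q,N\ln\ln q\})$.*

## 3 Odd Moments of Separable Crowds

Responses reveal the even moments of $a$, so the tests are needed for the odd ones. For a distribution $D$ on $\{\pm1\}^N$, write $\hat D(S)=\mathbb E_D\prod_{i\in S}a_i$. Let $\phi_d(a)$ be the vector of the monomials $\prod_{i\in S}a_i$ with $|S|$ odd and at most $d$. Define
$$\gamma_d(D)=\|\mathbb E_D\,\phi_d(a)\|_2,\qquad \gamma(N,d)=\min_{D\text{ separable}}\gamma_d(D).$$

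**Theorem 3.** *There are absolute constants $c,C,\lambda_0>0$ such that, whenever $d\ge1$ and $N/d\ge\lambda_0$,*
$$(N/d)^{-CN}\le\gamma(N,d)\le(N/d)^{-cN}.$$

The proof is in the appendix. We need the theorem when $N/d$ is as small as a power of $\ln N$, so a loss of $(\ln N)^{O(N)}$ in the construction would not be acceptable.

The upper bound gives a distribution whose sign is hidden by a little noise. Let $U_k$ denote a sum of $k$ independent uniform sign vectors.

**Lemma 1.** *There are absolute constants $c_1,k_0>0$ with the following property. For $k\ge k_0$ and $m\ge\sqrt{\ln k}$, there is a separable $D$ on $\{\pm1\}^m$ such that, for an independent $x\sim D$, both $\gamma_1(D)$ and $d_{\rm TV}(U_{k-1}+x,\ U_{k-1}-x)$ are at most $(\ln k)^{-c_1m}$.*

*Proof.* For fixed $x$, Bayes' rule shows that $U_{k-1}+x$ has density $\prod_i(1+x_is_i/k)$ at $s$ with respect to the law of $U_k$. The two densities in the lemma therefore differ by
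$$2\sum_{|S|\text{ odd}}\hat D(S)\prod_{i\in S}(s_i/k).$$
Under $U_k$, the variables $s_i/k$ are independent, with mean zero and variance $1/k$. By Cauchy–Schwarz, for every $d$,
$$d_{\rm TV}^2\le\sum_{|S|\text{ odd}}\hat D(S)^2k^{-|S|}\le\gamma_d(D)^2+2^mk^{-d}.$$
Take $d=\lceil m/\sqrt{\ln k}\rceil$ and let $D$ attain $\gamma(m,d)$. Theorem 3 gives $\gamma_1(D)\le\gamma_d(D)\le(\sqrt{\ln k}/2)^{-cm}$. Also, $2^mk^{-d}\le(2e^{-\sqrt{\ln k}})^m$. Both bounds follow for large $k$. □

## 4 Lower Bounds

### 4.1 Crowds That Mask Their Hard Questions

Fix $\alpha,\beta>0$ with $\alpha+\beta\le1$, and let $N$ and $q$ be large. Put
$$k=\lceil\sqrt q\,\rceil,\qquad m=\min\{q,\lfloor N/2\rfloor-1\},\qquad n=\Big\lfloor\frac{N-2}{2m}\Big\rfloor\ge\max\Big\{1,\frac N{8q}\Big\}.$$
Assume for now that $m\ge\sqrt{\ln k}$. Take $D$ from Lemma 1, with separating vector $u$.

There are two *leaders* and $n$ blocks of $2m$ workers. Any remaining workers copy the first leader. For $\sigma\in\{\pm1\}^n$, the crowd $P_\sigma$ has the following types of questions. Below, $z\in\{\pm1\}^m$ is uniform and is drawn afresh for each block.

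- **Noisy**, with probability $\alpha$. Both leaders are right, and each block has correctness vector $(z,z)$.
- **Hard of type $l$**, with probability $\beta/n$ for each $l\le n$. Exactly one leader, chosen uniformly, is right. Block $l$ has correctness vector $\sigma_l(x,x)$ with $x\sim D$. Every other block has $(z,-z)$.
- **Unanimous**, with the remaining probability. Everyone is right.

To see that $P_\sigma$ is separable, give both leaders the same very large weight, give each half of block $l$ the weights $\sigma_lu$, and give the remaining workers weight zero. The leaders decide noisy and unanimous questions. On a hard question, the weighted sum is $2u\cdot x>0$.

**Lemma 2.** *Every aggregator has error at least $\frac\beta2(1-Bq\delta/n)$ on some $P_\sigma$, where*
$$\delta=q^k(1-\alpha)^{q-k}+(\ln k)^{-c_1m}.\tag{1}$$

*Proof.* Let $\sigma$ and $\sigma'$ differ only in coordinate $l$. We change the laws of the $Bq$ qualification questions from $P_\sigma$ to $P_{\sigma'}$ one at a time. A step matters only if the current question is hard of type $l$, which has probability at most $1/n$.

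The probability that fewer than $k$ of the other $q-1$ questions in its test are noisy is at most $q^k(1-\alpha)^{q-k}$. Otherwise, select the first $k-1$ noisy questions. Condition on everything except block $l$ of these questions and of the current one. The reports are then a fixed function of $U_{k-1}+\sigma_lx$ or of $U_{k-1}-\sigma_lx$, respectively. By Lemma 1, one step changes the law of the reports by at most $\delta/n$ in total variation. All steps together change it by at most $Bq\delta/n$.

Now draw $\sigma$ uniformly. In a hard question of type $l$, the coordinates outside block $l$ are symmetric under negation and independent of $x$. Hence $a=\sigma_lv$, where the law of $v$ does not depend on $\sigma$. The response is $g'v$, where $g'=g\sigma_l$ is uniform and independent of $(\sigma,v)$.

Reveal the types of all main questions, the pairs $(g',v)$ for the hard ones, and the pairs $(g,a)$ for the others. These data are independent of $\sigma$ and the reports. Answering a hard question of type $l$ now amounts to guessing $\sigma_l$ from the reports. Such a guess fails with probability at least $(1-Bq\delta/n)/2$. □

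### 4.2 Consequences

*Proof of the lower bound in Theorem 1(b).* Fix $\beta\in(2\varepsilon,1)$ and set $\alpha=1-\beta$. Put $c_\varepsilon=c_1/(6\ln(1/(2\varepsilon)))$. In the stated range, $m\ge\sqrt{\ln k}$ for large $q$.

We also have $(\ln k)^{-c_1m}\le(2\varepsilon)^q$. This is immediate if $m=q$. Otherwise $q\ge m\ge N/3$ and $\ln\ln k\ge\frac12\ln\ln N$, so it follows from the choice of $c_\varepsilon$.

Thus $\delta\le\beta^qe^{o(q)}$, and Lemma 2 gives
$$Q_\varepsilon(N,q)\ge(1-2\varepsilon/\beta)\,n/\delta\ge N\beta^{-q}e^{-o(q)}.$$
Finally, $\beta$ can be taken arbitrarily close to $2\varepsilon$. □

*Proof of the lower bound in Theorem 1(a), and of Theorem 2.* Write $T=\min\{q,N\ln\ln q\}$, and first let $N$ and $q$ be large. If $m<\sqrt{\ln k}$, then $\ln q\ge N^2/9$. Hence $\ln q\ge N\ln\ln q$, and $Bq\ge q\ge e^T$. Otherwise, (1) gives $\delta\le e^{-\Omega(T)}$ for fixed $\alpha$. By Lemma 2, any fixed error below $\beta/2$ then requires $Bq\ge e^{\Omega(T)}$.

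For Theorem 2, take $\beta=2(1-p)-\eta$ and $\alpha=\eta/4$. Then $\beta/2>1-p-\eta$. Each worker errs with probability at most $\alpha+\beta(1+\gamma_1(D))/2$, which is at most $1-p$ for large $q$.

For Theorem 1(a), take any fixed $\beta\in(2\varepsilon,1)$ and $\alpha=1-\beta$. It remains to show that $Q_\varepsilon\ge\max\{q,(1-2\varepsilon)N\}$, which also covers bounded $q$. The first bound is trivial. For the second, let the crowd be uniform on $\sigma_1v_1,\dots,\sigma_Nv_N$, where the $v_l$ are linearly independent sign vectors. This crowd is separable. Changing one $\sigma_l$ changes the law of the reports by at most $Bq/N$. As in Lemma 2, the error is at least $(1-Bq/N)/2$. □

## 5 Matching Aggregation Methods

### 5.1 Short Tests: A Softened Weighted Vote

Let $\hat w$ be the vector of minimum norm satisfying $\hat w\cdot s\ge1$ for all $B$ reports. Such vectors exist by separability. Let $\rho$ be the probability, given $\hat w$, that a fresh report has $\hat w\cdot s\le0$. The usual leave-one-out argument [Vapnik, 1998] gives
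$$\mathbb E\rho\le N/(B+1).\tag{2}$$
Indeed, the solution for $B+1$ reports is a nonnegative combination of at most $N$ tight reports, by the optimality conditions and Carathéodory's theorem. Deleting any other report leaves the solution unchanged, and (2) follows by exchangeability.

Since $\Pr[\hat w\cdot a\le0]^q\le\rho$, the vote $\operatorname{sign}(\hat w\cdot r)$ has error at most $(N/B)^{1/q}$. Therefore, for all $N$ and $q$,
$$Q_\varepsilon(N,q)\le q\lceil N\varepsilon^{-q}\rceil.\tag{3}$$
To replace $\varepsilon$ by $2\varepsilon$, we randomize on questions where the vote is close. Write $\operatorname{clip}(y)=\max\{-1,\min\{1,y\}\}$.

**Lemma 3.** *Let $X$ be a real random variable, $\tau>0$, and $Y=\operatorname{clip}(X/\tau)$. Let $A_0$ be an event of probability $L\in(0,1)$ with $\{|X|<\tau\}\subseteq A_0\subseteq\{|X|\le\tau\}$. Suppose that $\eta>0$, $\mathbb E(1-Y)\ge L+2\eta$, and $q\ge2/\eta^2$. Then independent copies of $X$ satisfy*
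$$\Pr[X_1+\dots+X_q\le0]\ge\tfrac14L^{q+2/\eta^2}.$$

*Proof.* Let $A_1=\{X<0\}\setminus A_0$ and $b=\Pr A_1$. Let $\nu$ have density $(\mathbf 1_{A_0}+2\cdot\mathbf 1_{A_1})/(L+2b)$. Since $Y=-1$ on $A_1$ and $Y=1$ outside $A_0\cup A_1$,
$$\mathbb E_\nu Y=\frac{L-\mathbb E(1-Y)}{L+2b}\le-\eta.$$
Using $\ln(1+y)\ge y/(1+y)$, the KL divergence of $\nu$ from the original law is
$$\frac{2b}{L+2b}\ln2-\ln(L+2b)\le\ln(1/L).$$
Under $\nu$ we have $X\le\tau Y$. By Chebyshev's inequality, the event $\mathcal E=\{\sum_iX_i\le0\}$ has $\nu^{\otimes q}(\mathcal E)\ge1-1/(q\eta^2)$. The data-processing inequality gives
$$\nu^{\otimes q}(\mathcal E)\ln(1/\Pr\mathcal E)\le q\ln(1/L)+\ln2.$$
The lemma follows from $(1-y)^{-1}\le1+2y$ for $0\le y\le1/2$. □

*Proof of the upper bound in Theorem 1(b).* Fix $0<\eta<\varepsilon/4$, put $L_0=2\varepsilon-7\eta$, and let $q\ge2/\eta^2$. For each main question, let $\tau$ be the empirical $L_0$-quantile of $|\hat w\cdot r|$ over the other main questions. Answer $+1$ with probability $(1+\operatorname{clip}(\hat w\cdot r/\tau))/2$, and answer arbitrarily if $\tau=0$. With $X=\hat w\cdot a$, the conditional error for $\tau>0$ is $\mathbb E(1-Y)/2$.

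Note that $|\hat w\cdot r|=|X|$. For large $M$, uniform convergence of empirical distribution functions gives $\Pr[|X|<\tau]\le L_0+\eta$ and $\Pr[|X|\le\tau]\ge L_0-\eta$, except with probability $\eta$. Splitting the atom at $\tau$ by an auxiliary coin then gives an event $A_0$ as in Lemma 3, with $|L-L_0|\le\eta$.

Take $B=\lceil4N\eta^{-1}(L_0-\eta)^{-q-2/\eta^2}\rceil$. By (2) and Markov's inequality, $\rho<\frac14(L_0-\eta)^{q+2/\eta^2}$ except with probability $\eta$.

Outside these two exceptional events we have $\tau>0$, since otherwise $\rho\ge L^q$. Lemma 3 then bounds the conditional error by $L/2+\eta$. The total error is at most $(L_0+\eta)/2+3\eta=\varepsilon$. Hence $Q_\varepsilon\le N(2\varepsilon-8\eta)^{-q}e^{o(q)}$ for arbitrarily small $\eta$. □

### 5.2 Long Tests: Higher-Order Performance Constraints

*Proof of the upper bound in Theorem 1(a).* For $3\le q\le N$, use (3). Let $q>N$ and $d=\lceil N/\ln q\rceil$. For large $N$ we have $\lambda_0\le N/d\le\ln q$, so Theorem 3 gives $\gamma:=\gamma(N,d)\ge(\ln q)^{-CN}$.

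We first estimate $\mu=\mathbb E_P\phi_d(a)$. Let $\kappa_T$ denote the joint cumulant of the coordinates in a set $T$. Cumulants add over independent summands, so
$$\hat P(S)=\sum_{\text{partitions }\pi\text{ of }S}\ \prod_{T\in\pi}q^{|T|-1}\kappa_T(s/q).$$
Each $\kappa_T(s/q)$ is a polynomial of degree at most $|T|$ in the multilinear moments of $s/q$. Its absolute coefficients sum to at most $|T|^{2|T|}$. For $|S|\le d$, it follows that $\hat P(S)$ is a polynomial of degree at most $d$ in those moments, with absolute coefficients summing to at most $q^dd^{3d}\le q^{4d}$.

Substitute the empirical moments of the reports. They lie in $[-1,1]$, and each has expected absolute error at most $B^{-1/2}$. There are at most $N^d$ sets $S$, so the resulting estimate satisfies
$$\mathbb E\|\tilde\mu-\mu\|_2\le N^d\,d\,q^{4d}B^{-1/2}\le q^{6d}B^{-1/2}.$$

Now output the signs of a minimizer of
$$\min_{x\in[-1,1]^M}\Big\|\frac1M\sum_jx_j\phi_d(r_j)-\tilde\mu\Big\|_2.$$
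For $d=1$, this is the Euclidean relaxation of Li et al. (2020).

The fraction of wrong answers is at most $e=\frac1M\sum_j(1-x_jg_j)$. If $e>0$, the nonnegative weights $1-x_jg_j$, once normalized, define a separable distribution on the vectors $a_j$. Moreover, $g_j\phi_d(r_j)=\phi_d(a_j)$ and $g$ is feasible. Hence
$$e\gamma\le\Big\|\frac1M\sum_j(1-x_jg_j)\phi_d(a_j)\Big\|_2\le2\Big\|\frac1M\sum_j\phi_d(a_j)-\tilde\mu\Big\|_2.$$
The right side has expectation at most $2\sqrt{N^d/M}+2q^{6d}/\sqrt B$. Thus $M=B=\lceil(4q^{6d}/(\varepsilon\gamma))^2\rceil$ gives error at most $\varepsilon$. Since $d\ln q\le N+\ln q$, we obtain $\ln(Bq)=O(\ln q+N\ln\ln q)$. The better of this bound and (3) proves the assertion. □

## 6 Related Work

Optimal error exponents for conditionally independent workers were found by Gao et al. (2016). For dependent predictors, Balsubramani and Freund (2015) combine accuracy bounds with unlabeled data through a minimax program. The uniqueness argument in Section 2 goes back to Chow (1961).

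The closest observation model is that of Nock et al. (2015). They learn linear classifiers from sums of label-weighted examples over subsets of a sample, and give boosting guarantees under a weak learning assumption. Their hardness results concern the reconstruction of examples. Daniely and Feldman (2019) proved a $2^{\Omega(N)}$ lower bound for learning halfspaces by label-non-adaptive statistical queries. That bound does not apply to reports, which the learner may examine freely: by (3), tests of bounded length need only $O(N)$ questions. Learning from label proportions (e.g., Brahmbhatt et al. (2023)) also aggregates labels, but it reveals the features of the aggregated examples. We know of no earlier minimax bounds in terms of the test length.

By duality, Theorem 3 concerns the weight of degree-$d$ polynomials that sign-represent a halfspace. For $d=1$, the worst-case weight is $N^{\Theta(N)}$ [Muroga, 1971; Håstad, 1994]. For higher degrees, Beigel (1994) proved a lower bound of $2^{\Omega(N/d^2)}$, and Sherstov (2009; 2019) proved $2^{\Omega(N)}$ for all $d$ up to a constant fraction of $N$. Theorem 3 gives $(N/d)^{\Theta(N)}$, which is the source of the factor $\ln\ln q$ in Theorem 1.

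Our construction uses triangular families of the kind found in coin weighing [Lindström, 1965], Sherstov's idea of modular sums that low-degree polynomials cannot distinguish, and Beigel's stagewise growth argument. For the converse, we examine weights scale by scale, as Goldmann et al. (1992) do, and group consecutive levels, as Klivans and Servedio (2006) do. Gaining a factor of two by a soft vote appears in Freund and Schapire (1997). Lemma 2 follows Assouad's method.

## 7 Conclusion

For separable crowds and binary questions, we determined the worst-case number of qualification questions needed when only test scores are kept. The result is tight up to a constant in the exponent for every test length $q\ge3$. The exponent is exact for growing lengths up to $c_\varepsilon N\ln\ln N$.

The lower bounds apply to any choice of distance, ranking loss or regularizer that uses only scores. They rely on carefully correlated workers, so they are compatible with the gains that Li et al. observed on real data. They show that a general guarantee needs further assumptions on the crowd or very short tests. The constant in the exponent of $(\ln q)^{\Theta(N)}$ remains open.

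## A Proof of Theorem 3

Throughout, $N/d$ exceeds a sufficiently large absolute constant. Notation is local to each subsection.

### A.1 A Separable Distribution with Small Odd Moments

Put $b=16d$. Let $L=4^h$ be the largest power of four with $3bL<N$, so that $bL\ge N/12$. Put
$$n=L/2,\qquad A=2^{h-1},\qquad V=4^bA^d,$$
and choose a prime $R\in[A^{b/2},2A^{b/2}]$. Note that $A=\Theta(\sqrt{N/d})$ is large.

Identify $\mathcal T=\{0,\dots,A-1\}^{2b}$ with $\mathbb Z_A^{2b}$. The *weight* of a character is the number of coordinates on which it depends. There are at most $V$ characters of weight at most $d$, and at most $V^2$ of weight at most $2d$.

**Claim 1.** *There are $\theta\in\{0,\dots,R\}^{2b}$ and distributions $\mu_\pm$ on $\{t\in\mathcal T:\theta\cdot t\equiv\pm1\pmod{RA}\}$ such that $|\mathbb E_{\mu_\pm}\chi|\le1/(6V)$ for every nontrivial character $\chi$ of weight at most $2d$.*

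*Proof.* Split $t=(t',t'')$ into halves, and draw $\theta'$ uniformly from $\{0,\dots,R-1\}^b$. Put
$$\xi_\pm(t')=R\cdot\mathbf 1[\theta'\cdot t'\equiv\pm1\ (\mathrm{mod}\ R)]-1.$$
For a fixed sign, $\mathbb E_{\theta'}\,\xi_\pm(t')\xi_\pm(\tilde t')$ is at most $R$ when $t'=\tilde t'$. It equals $-1$ when the vectors are distinct, nonzero and proportional modulo $R$, and it is zero otherwise. A nonzero $t'$ has at most $A$ multiples in the box, since one nonzero coordinate determines the multiplier.

For a character $\chi$ of $t'$, let $Z_\chi^\pm$ be the average of $\chi\xi_\pm$ over uniform $t'$. The preceding count gives $\mathbb E|Z^\pm_\chi|^2\le2RA^{-b}$. Sum over both signs and all characters of weight at most $2d$, including the trivial character $1$. For some $\theta'$, all these quantities satisfy
$$|Z_\chi^\pm|^2\le4V^2RA^{-b}\le(12V)^{-2}.$$
The last inequality holds because $1152\cdot256^b\le A^{b/4}$.

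Set $\theta=(\theta',R,\dots,R)$. Under $\mu_\pm$, draw $t'$ uniformly subject to $\theta'\cdot t'\equiv\pm1\pmod R$. Then draw $t''$ uniformly subject to
$$\textstyle\sum_it''_i\equiv-(\theta'\cdot t'\mp1)/R\pmod A.$$
The support is as required. Given $t'$, any $b-1\ge2d$ coordinates of $t''$ are jointly uniform, so a character of weight at most $2d$ that involves $t''$ has mean zero. A nontrivial character of $t'$ alone has mean $Z_\chi^\pm/(1+Z_1^\pm)$, which satisfies the bound. □

**The halfspace.** Choose distinct sets $S_1,\dots,S_n\subseteq\{1,\dots,2h\}$ of size at least $h$, listed in nondecreasing order of size. Index the coordinates of $x\in\{0,1\}^L$ by $z\in\{0,1\}^{2h}$, and put
$$\ell_k(x)=2^{|S_k|-2h}\sum_z(-1)^{\sum_{i\in S_k}z_i}\,x_z.$$
For $0\le t<A$, choose $t$ even-parity patterns on $S_k$. Let $x^{k,t}$ be the indicator of the $z$ whose restriction to $S_k$ is one of them. Then $\ell_k(x^{k,t})=t$. For $j>k$ we have $\ell_j(x^{k,t})=0$, because $S_j\not\subseteq S_k$.

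Take variables $x_1,\dots,x_{2b}\in\{0,1\}^L$ and $y_1,\dots,y_n\in\{0,1\}^{2b}$, for a total of $3bL$ bits. With $|y_k|$ denoting Hamming weight, define
$$u_k=\sum_i\theta_i\ell_k(x_i)-RA|y_k|,\qquad f=\operatorname{sign}\Big(\tfrac12+\sum_k\Lambda^ku_k\Big).$$
The integer $\Lambda$ is so large that the last nonzero $u_k$ determines $f$.

Let $X_k$ be the set of inputs in which $y_j=0$ for all $j>k$, and each $x_i$ is zero or some $x^{j,t}$ with $j\le k$. Thus $X_0=\{0\}$, and $u_j=0$ on $X_k$ for $j>k$.

**Claim 2.** *Let $p$ be a polynomial of degree at most $d$ with $pf\ge0$ on all inputs, and put $K_k=\max_{X_k}|p|$. Then $K_k\ge A^{b/4}K_{k-1}$ for $1\le k\le n$.*

*Proof.* Start from an input attaining $K_{k-1}$. Given $t\in\mathcal T$ and $y\in\{0,\dots,2b\}$, replace $x_i$ by $x^{k,t_i}$ whenever $t_i\ne0$, and replace $y_k$ by a uniformly random string of weight $y$. Let $F(t,y)$ be the mean of $p$ on the resulting input.

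This input lies in $X_k$ and has $u_k=\theta\cdot t-RAy$. Hence
$$|F|\le K_k,\qquad |F(0,0)|=K_{k-1},\qquad F(t,y)\,(\theta\cdot t-RAy)\ge0.$$

The mean of a product of $j$ distinct bits of $y_k$ is a polynomial of degree $j$ in $y$. So $F$ is a sum of terms $\varphi(t)y^j$, where $\varphi$ depends on at most $d-j$ coordinates. This defines $F$ for real $y$. It also shows that
$$G(t)=F\big(t,\ \theta\cdot t/(RA)\big)$$
is a combination of characters of weight at most $d$.

Lagrange interpolation at $0,\dots,2b$ gives $|F(t,y)|\le4^bK_k$ for real $y\in[0,2b]$, since the $j$-th basis polynomial is bounded there by $\binom{2b}j$. Markov's inequality for polynomials then gives $|\partial_yF|\le(d^2/b)4^bK_k\le8^bK_k$ on that interval.

On the support of $\mu_\pm$, we have $\theta\cdot t/(RA)=y\pm1/(RA)$ for an integer $y$, and both numbers lie in $[0,2b]$. With $\eta=8^bK_k/R$, it follows that $G\ge-\eta$ on the support of $\mu_+$ and $G\le\eta$ on the support of $\mu_-$.

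Let $\Sigma=\sum_\chi|\hat G(\chi)|$. By Claim 1,
$$\mathbb E_{\mu_+}|G|\le\mathbb E_{\mu_+}G+2\eta\le\mathbb E_{\mu_-}G+\frac{\Sigma}{3V}+2\eta\le3\eta+\frac\Sigma{3V}.$$
For each $\chi$ of weight at most $d$, Claim 1 also gives
$$|\hat G(\chi)|\le|\mathbb E_{\mu_+}G\bar\chi|+\frac\Sigma{6V}\le3\eta+\frac\Sigma{2V}.$$
Summing over $\chi$ yields $\Sigma\le6V\eta$. Therefore
$$K_{k-1}=|G(0)|\le6V\eta\le6\cdot32^bA^{-7b/16}K_k\le A^{-b/4}K_k.\qquad\square$$

*Proof of the upper bound in Theorem 3.* Map each input $v\in\{0,1\}^{3bL}$ to $\iota(v)=(2v-\mathbf 1,1,\dots,1)\in\{\pm1\}^N$. At least one coordinate is constant, so the set $\mathcal X$ of all vectors $f(v)\iota(v)$ lies in an open homogeneous halfspace.

Let $\mu$ be the point of the convex hull of $\phi_d(\mathcal X)$ nearest to the origin. It is nonzero, and it is the moment vector of a separable distribution. The odd polynomial $\tilde p(a)=\mu\cdot\phi_d(a)/\|\mu\|_2^2$ is at least one on $\mathcal X$. On the whole cube, $|\tilde p|\le2^{N/2}/\|\mu\|_2$.

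Since $\tilde p$ is odd, $p=\tilde p\circ\iota$ satisfies $pf\ge1$. Claim 2 gives $K_n\ge A^{bn/4}\ge A^{N/96}$. Hence
$$\gamma(N,d)\le\|\mu\|_2\le2^{N/2}A^{-N/96}\le(N/d)^{-cN}.\qquad\square$$

### A.2 Odd Moments Cannot Be Much Smaller

Let $D$ be separable. Put $\gamma=\gamma_d(D)$ and $\lambda=\lceil N/d\rceil$. It suffices to prove $\gamma\ge\lambda^{-O(N)}$.

There is $w$ with $y:=w\cdot a\ge1$ on the support of $D$ and $\|w\|_2\le N^N$. This classical bound follows by taking a basic solution of the inequalities and applying Cramer's rule and Hadamard's inequality. Consequently,
$$1\le\mathbb E_Dy\le N^N\gamma.\tag{4}$$
This settles the case $\lambda\ge N^{1/14}$. From now on, assume $\lambda^7\le\sqrt N$.

Let $J=N\lceil\log_2N\rceil$, and define
$$\Phi_j=\mathbb E_D\min\{1,y/\lambda^j\}\qquad(0\le j\le J).$$
Then $\Phi_0=1$, $\Phi_{j-1}\le\lambda\Phi_j$, and $\Phi_J\le\gamma$ by (4). We will cut the scales $1,\dots,J$ into $O(N)$ intervals, across each of which $\Phi_j+\gamma$ falls by at most a factor $\lambda^7$.

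Let $c_j$ be the minimum, over $t\in[\lambda^{-j-1},\lambda^{-j}]$, of the $\ell_\infty$ distance from $tw$ to $\mathbb Z^N$. Let $t_j$ attain it.

**Claim 3.** *For each integer $i\ge1$, at most $2iN$ scales have $c_j>\lambda^{-i}$.*

*Proof.* Let $I$ be the set of these scales. Consider the numbers $t=\sum_{j\in I}2e_j\lambda^{-j-1}$ with integer digits $0\le e_j\le\lambda/8$. If two digit strings first differ at $j$, the absolute difference of the two numbers lies in $[\lambda^{-j-1},\lambda^{-j}]$. Hence the points $tw$ lie in different cells when $\mathbb R^N/\mathbb Z^N$ is divided into cubes of side $\lambda^{-i}$. It follows that $\lambda^{|I|/2}\le(\lambda/8)^{|I|}\le\lambda^{iN}$. □

Call $j$ *bad* if $c_j>\lambda^{-7}$, and *good* otherwise. There are at most $14N$ bad scales. For good $j$, put $h_j=1+\lfloor Nc_j\rfloor\le2N\lambda^{-7}$. Claim 3 and $J\le N^{3/2}\le N^2\lambda^{-7}$ give
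$$\sum_{j\text{ good}}h_j\le J+N\sum_{i\ge7}2(i+1)N\lambda^{-i}\le18N^2\lambda^{-7}.$$

Greedily cut the good scales into *runs* of consecutive scales with $\sum h_j\le4N\lambda^{-7}$. Each run ends just before a bad scale, ends at $J$, or has sum exceeding $2N\lambda^{-7}$. There are therefore at most $23N+1$ runs. Together with the bad scales, they partition $\{1,\dots,J\}$ into at most $38N$ intervals.

**Claim 4.** *For each good $j$, there is an odd polynomial $\zeta_j(a)$ of degree at most $100h_j$ such that $|\zeta_j|\le1$ on the cube and*
$$y\lambda^{-j-1}\le\zeta_j(a)\le4y\lambda^{-j}\qquad\text{whenever }0<y\le\lambda^j/4.$$

*Proof.* Write $h=h_j$ and $\nu=100h$. Take the Hermite interpolant of $\sin2\pi z$ at the integers in $[-h,h]$, repeating the node $0$ to obtain $\nu$ nodes. On $[-h,h]$, its error is at most
$$\frac{(2\pi)^\nu(2h)^{\nu-1}}{\nu!}\operatorname{dist}(z,\mathbb Z)\le\operatorname{dist}(z,\mathbb Z).$$
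Its odd part $H$ obeys the same bound. On this interval we thus have $|H/2|\le1$. We also have $v\le H(z)/2\le4v$ whenever $z\equiv v\pmod1$ and $0\le v\le1/4$.

Let $\theta_j$ be $t_jw$ minus a nearest integer vector. Then $|\theta_j\cdot a|\le h_j$ and $\theta_j\cdot a\equiv t_jy\pmod1$. Take $\zeta_j(a)=H(\theta_j\cdot a)/2$. □

**Claim 5.** *Every run $\{j_0,\dots,j_1\}$ satisfies $\Phi_{j_0}\le\lambda^5(\gamma+8\Phi_{j_1})$.*

*Proof.* Put $\omega_j=(1-\zeta_j^2)^{\lambda^5}$, and define
$$\psi_{j_0}=\zeta_{j_0},\qquad\psi_j=(1-\omega_j)\zeta_j+\omega_j\psi_{j-1}\quad(j_0<j\le j_1).$$
The polynomial $\psi=\psi_{j_1}$ is odd and satisfies $|\psi|\le1$ on the cube. Its degree is at most
$$300\lambda^5\sum_{j=j_0}^{j_1}h_j\le1200N/\lambda^2\le d.$$
Parseval's identity and Cauchy–Schwarz give $\mathbb E_D\psi\le\gamma$.

Write $v=\min\{1,y/\lambda^{j_0}\}$. Suppose that $0<y\le\lambda^{j_1}/4$, and let $l$ be the first scale of the run with $y\le\lambda^l/4$. If $l=j_0$, then $\psi_l\ge v/\lambda$. Otherwise $y>\lambda^{l-1}/4$, so $\zeta_l\ge1/(4\lambda^2)$ and $\omega_l\le e^{-\lambda/16}$. This gives $\psi_l\ge\zeta_l-2\omega_l\ge1/(8\lambda^2)$. In both cases,
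$$\psi_l\ge\frac v{8\lambda^2}\qquad\text{and}\qquad y\lambda^{-l-1}\ge\frac v{4\lambda^2}.$$

For $j\in\{l+1,l+2\}$ within the run, Claim 4 gives $\zeta_j\ge v/(4\lambda^4)$. Since $\psi_j$ is a convex combination of $\zeta_j$ and $\psi_{j-1}$, we obtain $\psi_j\ge v/(8\lambda^4)$.

For $j\ge l+3$, we have $0\le\zeta_j\le\lambda^{l-j}$, so $\psi_j\ge\omega_j\psi_{j-1}$. The product of these $\omega_j$ is at least $1-\lambda^5\sum_{i\ge3}\lambda^{-2i}\ge1/2$. Hence $\psi\ge v/(16\lambda^4)\ge\lambda^{-5}v$.

For $y>\lambda^{j_1}/4$, we use only $\psi\ge-1$. In all cases with $y>0$,
$$\psi\ge\lambda^{-5}v-8\min\{1,y/\lambda^{j_1}\}.$$
Taking expectations under $D$ proves the claim. □

*Proof of the lower bound in Theorem 3.* By Claim 5 and $\Phi_{j-1}\le\lambda\Phi_j$, every interval $\{j_0,\dots,j_1\}$ of the partition satisfies
$$\Phi_{j_0-1}+\gamma\le\lambda^7(\Phi_{j_1}+\gamma).$$
Combining the at most $38N$ inequalities gives $1\le\lambda^{266N}(\Phi_J+\gamma)\le2\gamma\lambda^{266N}$. □
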